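\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ld}{\operatorname{lead}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On Decoding a Random Bipolar Sensing Matrix from Its Compact Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipolar sensing matrix formed from the $m$ codewords of a random binary linear code is shown to be decodable without scanning its columns. An $S$-sparse integer signal with arbitrary support, arbitrary $B$-bit magnitudes and random signs is recovered exactly with $(SB)^{O(1)}(\log m)^{O(\log\log S)}$ rows and time. The order $\log\log S$ of the exponent is optimal, unless $d$-juntas on $n$ variables can be learned in time $n^{o(d)}$.
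\end{abstract}

\section{Introduction}

Wadayama \cite{W} proposed a $p\times m$ sensing matrix whose columns are the codewords of a random binary linear code of dimension $k\approx\log m$. The sensor stores only a generator matrix. This sensing matrix is a random row sample of the Walsh--Hadamard matrix \cite{CGV}, and its restricted isometry property (RIP) is now well understood: $O(S\log S\log(m/S))$ rows suffice \cite{BIK}, and this order cannot be improved in general \cite{BLLMR}.

The RIP does not make the receiver compact, because $\ell_1$-minimization handles all $m$ columns. Decoders that are polynomial in $S$ and $k$ are known when the rows can be designed \cite{KM} \cite{CI}. For a random code, the task is to learn a sum of $S$ unknown parities from uniformly random examples. In the worst case this contains the junta problem \cite{MOS}.

The closest earlier work is that of Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK}. Their algorithm takes time $\mathrm{poly}(k,2^S)$ if the amplitudes are in general position, or are all positive, or if the parities are linearly independent. A signal with amplitudes $\pm1$ need not satisfy any of these conditions. Its measurements take at most $S+1$ values, so methods that exploit high-precision generic numbers, such as lattice reduction \cite{GZ}, do not apply either. For $S=\mathrm{poly}(k)$, the best published bound that we know for such signals is $2^{O(k/\log k)}$, through noisy parity learning \cite{FGKP}.

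In the present paper, we show that one random bit per amplitude reduces the time and the number of rows to
\begin{equation}\label{bound}
(SB)^{O(1)}\,k^{O(\log\log S)} .
\end{equation}
The support and the $B$-bit magnitudes are arbitrary. The random bit may be the sign, as in the model of \cite{CR}, or the least significant digit. The bound (\ref{bound}) is polynomial in $S$ and $B$, with an absolute exponent, whenever $\log m\le S^{1/\log\log S}$. If $O(\log S)$ independent sign patterns are observed, the decoder is polynomial for every $m$. We also prove that an exponent $o(\log\log S)$ in (\ref{bound}) would give an $n^{o(d)}$ algorithm for $d$-juntas.

The decoder learns the Walsh transform of the signal one binary digit at a time. The linear recurrences satisfied by the known digits confine the next digit to a small space. The main step is to prove that these recurrences are reliable on every support. We do this by showing that the bad sign patterns give rise to a three-wise intersecting family of sets, to which a bound of Frankl \cite{Frankl} applies. The use of linear algebra in characteristic two for learning is familiar from \cite{MOS}. Our subroutines adapt Mourrain's integration method \cite{Mourrain} and the identity test of Raz and Shpilka \cite{RS}.

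\section{Preliminaries}

\subsection{Notation}
Logarithms have base 2, and $[a,b]$ is an interval of integers. We write $\Z_q$ for $\Z/q\Z$. For an integer $n$, $\nu(n)$ is the exponent of the largest power of 2 dividing $n$, and $\nu(0)=\infty$. Let $V\defeq\F_2^k$, with unit vectors $e_1,\ldots,e_k$, and let $\chi_a(y)\defeq(-1)^{a\cdot y}$.

The shift $\tau_z$ acts on functions on $V$ by $(\tau_zf)(y)=f(y+z)$. Let $R$ be the commutative ring of operators $u=\sum_z u_z\tau_z$ with $u_z\in\Z$. We have
\begin{equation}
u\chi_a=\hat u(a)\chi_a,\qquad \hat u(a)\defeq\sum_z u_z\chi_a(z),
\end{equation}
and $u\mapsto\hat u(a)$ is a ring homomorphism. The differences $\Delta_i\defeq\tau_{e_i}-1$ satisfy $\hat\Delta_i(a)\in\{0,-2\}$.

\subsection{The sensing matrix}
Let $G\in\F_2^{p\times k}$ have independent uniform rows $g_1,\ldots,g_p$. The matrix $\Phi(G)$ has $m=2^k$ columns, and its $(i,a)$ entry is $\chi_a(g_i)/\sqrt p$. Thus column $a$ is the bipolar image of the codeword $Ga$. For a signal $x\in\Z^V$, define
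\begin{equation}
F_x\defeq\sum_{a\in V}x_a\chi_a .
\end{equation}
The decoder receives $G$ and the integer vector
\begin{equation}
\sqrt p\,\Phi(G)x=(F_x(g_1),\ldots,F_x(g_p))^T .
\end{equation}
In \cite{W}, the zero column is omitted and the code is drawn through a parity check matrix. Conditioned on full rank, both ensembles give a uniform code of dimension $k$. Our results therefore transfer to that ensemble by choosing a random basis of the code.

\subsection{Signal model}
\begin{definition}
Let $\theta<1$ and let $\kappa\ge0$ be an integer. An integer random variable $X$ is called {\em $(\theta,\kappa)$-spread} if, for some integer $\delta\ge0$,
\begin{enumerate}
\item $X$ is constant modulo $2^\delta$,
\item every residue modulo $2^{\delta+1}$ has probability at most $\theta$,
\item $\nu(X)\ge\delta-\kappa$ always holds.
\end{enumerate}
A random signal $x$ is $(\theta,\kappa)$-spread on $T\subset V$ if it vanishes outside $T$ and the $x_a$ $(a\in T)$ are independent and $(\theta,\kappa)$-spread.
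\hfill\qed
\end{definition}

Let $w\ne0$ be any integer and let $\xi$ be a fair bit. The random sign $(-1)^\xi w$, the perturbation $w+\xi$ and the erasure $\xi w$ are all $(1/2,1)$-spread. The respective values of $\delta$ are $\nu(w)+1$, $0$ and $\nu(w)$. More generally, if $X$ is any nonconstant integer random variable, then $wX$ is spread with parameters that do not depend on $w$.

\subsection{Intersecting families}
A family $\cF$ of subsets of a finite set is {\em $r$-wise $\ell$-intersecting} if any $r$ members, not necessarily distinct, share at least $\ell$ elements. Let $\mu_\theta(\cF)$ be the probability that a random subset, containing each element independently with probability $\theta$, belongs to $\cF$.

\begin{lemma}[Frankl's random walk bound \cite{Frankl}]\label{frankl}
Assume that $r\ge2$ and $\lambda>1$ satisfy
\begin{equation}\label{lambda}
\theta\lambda+(1-\theta)\lambda^{1-r}\le1 .
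\end{equation}
If $\cF$ is $r$-wise $\ell$-intersecting, then $\mu_\theta(\cF)\le\lambda^{-\ell}$. The proof is recalled in the Appendix.
\hfill\qed
\end{lemma}

For $\theta=1/2$, we can take $r=3$ and $\lambda=3/2$. For any $r>1/(1-\theta)$, differentiation at $\lambda=1$ shows that a suitable $\lambda$ exists.

\section{Decoding based on lifting of binary digits}

Since $\chi_a(y)=\prod_i(1-2a_iy_i)$, the function $F_x\bmod 2^J$ is a polynomial of degree less than $J$. Its first few digits can be interpolated directly, but the number of unknowns grows like $k^{J-1}$. In this section, we give a condition that stops this growth, construct a decoder from it, and prove that random signals satisfy it.

\subsection{Regular signals}
The recurrences satisfied by the lowest $J$ digits of $F_x$ form the ideal
\begin{equation}
A_J(x)\defeq\{u\in R: uF_x\equiv0\ (\mathrm{mod}\ 2^J)\mbox{ on }V\}.
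\end{equation}
Evaluation at $y=0$ gives
\begin{equation}\label{zero}
\sum_a x_a\hat u(a)\equiv0\pmod{2^J}\quad\mbox{for }u\in A_J(x).
\end{equation}
Such a congruence may hold because its terms are divisible by a high power of 2, or because they cancel. The next definition limits the cancellation.

\begin{definition}
Let $c,t$ be positive integers. A signal $x$ is {\em $(c,t)$-regular} if
\begin{equation}\label{regular}
\nu(x_a)+c\,\nu(\hat u(a))+t>J
\end{equation}
for all $J\ge0$, $u\in A_J(x)$ and $a\in V$.
\hfill\qed
\end{definition}

\begin{lemma}\label{lift}
If $x$ is $(c,t)$-regular, then
\begin{equation}
\Delta_{i_1}\cdots\Delta_{i_t}u_1\cdots u_c\in A_{J+1}(x)
\end{equation}
for all $u_1,\ldots,u_c\in A_J(x)$ and $i_1,\ldots,i_t\in[1,k]$.\\
(Proof) Apply this operator to $F_x$. The coefficient of $\chi_a$ has valuation at least $\nu(x_a)+c\min_j\nu(\hat u_j(a))+t$, which exceeds $J$.
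\hfill\qed
\end{lemma}

\subsection{Shift-invariant modules}
Let $q$ be a power of 2. We use two standard facts about a $\Z_q$-module with $n$ generators. Every submodule can be generated by $n$ elements, and every irredundant generating list has at most $n$ elements. Linear systems over $\Z_q$ are solved in polynomial time through the Hermite normal form \cite{KB}.

A {\em program of width $n$} for $f:V\to\Z_q$ is an expression
\begin{equation}\label{program}
f(y)=w^TD_k(y_k)\cdots D_1(y_1)v,
\end{equation}
where $v,w\in\Z_q^n$ and $D_i(0),D_i(1)\in\Z_q^{n\times n}$. A program for $\tau_zf$ is obtained by exchanging $D_i(0)$ and $D_i(1)$ whenever $z_i=1$. Widths add under linear combinations.

\begin{lemma}\label{relations}
Given programs for $f_1,\ldots,f_j$, the module of all linear relations among these functions can be computed in polynomial time. The proof, which follows \cite{RS}, is given in the Appendix.
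\hfill\qed
\end{lemma}

A module $\cH$ of functions $V\to\Z_q$ is {\em invariant} if it is closed under shifts. We store it through a column $\mathbf h$ of $n$ generators, by recording $\mathbf h(0)$ and matrices $T_i$ such that
\begin{equation}\label{stored}
\mathbf h(y+e_i)=T_i\mathbf h(y).
\end{equation}
Every element of $\cH$ then has a program of width $n$. Given programs for any generating list, Lemma \ref{relations} allows us to delete redundant generators and to find the $T_i$.

\begin{lemma}\label{extend}
Let $0\in Y\subset V$, let $M_1,\ldots,M_k\in\Z^{Y\times Y}$, and define
\begin{equation}\label{relator}
u_{z,i}\defeq\tau_{z+e_i}-\sum_{z'\in Y}M_i(z,z')\tau_{z'}
\end{equation}
for $z\in Y$ and $i\in[1,k]$. If $\cH$ is a stored invariant module with $n$ generators, then
\begin{equation}
\cH'\defeq\{f:u_{z,i}f\in\cH\mbox{ for all }z,i\}
\end{equation}
is invariant, has at most $|Y|(1+kn)$ generators, and can be computed in polynomial time.\\
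(Proof) Invariance holds because $R$ is commutative. For $f\in\cH'$, put $\mathbf f(y)\defeq(f(y+z))_{z\in Y}$. There are $|Y|\times n$ matrices $C_i$ such that
\[
\mathbf f(y+e_i)=M_i\mathbf f(y)+C_i\mathbf h(y).
\]
Together with (\ref{stored}), this gives
\[
\binom{\mathbf f(y)}{\mathbf h(y)}=E_k^{y_k}\cdots E_1^{y_1}\binom{\mathbf f(0)}{\mathbf h(0)},\quad
E_i\defeq\begin{pmatrix}M_i&C_i\\0&T_i\end{pmatrix}.
\]
For arbitrary data $\gamma=(\mathbf f(0),C_1,\ldots,C_k)$, let $f_\gamma(y)$ be the entry of the right-hand side indexed by $0\in Y$. The block triangular form shows that $f_\gamma$ is linear in $\gamma$. Hence $\cH'$ lies in the span of $|Y|(1+kn)$ functions with known programs of width $|Y|+n$. The conditions $u_{z,i}f_\gamma\in\cH$ define a submodule of the data $\gamma$, which is computed by Lemma \ref{relations}. Its generators give programs for generators of $\cH'$.
\hfill\qed
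\end{lemma}

The following lemma shows that random rows determine an element of an invariant module. Its proof is the usual averaging argument for uncertainty principles.

\begin{lemma}\label{sample}
Let $\cH$ be a fixed invariant module with at most $N$ generators. The probability that some nonzero $f\in\cH$ vanishes at $g_1,\ldots,g_p$ is at most $2^ke^{-p/N}$.\\
(Proof) Every nonzero $f\in\cH$ has a nonzero multiple in $W\defeq\{f\in\cH:2f=0\}$. We regard $W$ as an invariant space of $\F_2$-valued functions. Its dimension $n$ is at most $\min(N,2^k)$.

Choose $I\subset V$ with $|I|=n$ such that restriction to $I$ is injective on $W$. By invariance, the same holds for every $I+z$. If $U\subset W$ is a subspace of dimension $j\ge1$, then each $I+z$ contains at least $j$ points at which $U$ does not vanish identically. Averaging over $z$, such points have density at least $j/n\ge j/N$.

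Apply this to the subspace that vanishes on the rows drawn so far. Each new row multiplies its expected dimension by at most $1-1/N$. The Markov inequality proves the claim.
\hfill\qed
\end{lemma}

\subsection{Construction of the decoder}
\begin{lemma}\label{decoder}
For positive integers $S,B,c,t$, let
\begin{equation}\label{rows}
\begin{gathered}
K\defeq k+B+1,\quad N\defeq(S+1)^c(k+1)^{c+t},\\
p\defeq3NSK .
\end{gathered}
\end{equation}
There is a deterministic decoder with running time $p^{O(1)}$ such that, with probability at least $1-2^{-k}$ over $G$, it recovers every $(c,t)$-regular $x\in\Z^V$ with $\|x\|_0\le S$ and $\|x\|_\infty<2^B$.\\
(Proof) For $J=0,\ldots,K-1$, the decoder passes from $f\defeq F_x\bmod2^J$ to $F_x\bmod2^{J+1}$ in three steps.

{\em Step 1: recurrences.} Start from $Y=\{0\}$. For $i=1,\ldots,k$, replace $Y$ by $Y\cup(Y+e_i)$. After each replacement, examine the nonzero $z\in Y$ in lexicographic order, and delete $z$ if $\tau_zf$ lies in the span of the other remaining shifts. After round $i$, the shifts indexed by $Y$ generate all shifts of $f$ by the span of $e_1,\ldots,e_i$.

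All these shifts lie in the module generated by the at most $S$ characters occurring in $F_x$. Those with $z\ne0$ are irredundant modulo the multiples of $f$. Therefore $|Y|\le S+1$ after every round.

At the end, express each $\tau_{z+e_i}f$ through the shifts indexed by $Y$, using the lexicographically smallest coefficients in $[0,2^J-1]$. This gives operators $u_{z,i}\in A_J(x)$ of the form (\ref{relator}), which depend only on $x$ and $J$. For $J=0$, the result is $Y=\{0\}$ and $M_i=0$.

{\em Step 2: candidates.} Let $\cH_J(x)$ be the module of functions $V\to\Z_{2^{J+1}}$ annihilated by every product of $t$ differences and $c$ of the operators $u_{z,i}$. It is computed from the zero module by applying Lemma \ref{extend} $t$ times with $Y=\{0\}$ and $M_i=1$, and then $c$ times with the data of Step 1. Every module in this sequence has at most $N$ generators. By Lemma \ref{lift}, $\cH_J(x)$ contains $F_x\bmod2^{J+1}$.

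{\em Step 3: interpolation.} Solve a linear system to find an element of $\cH_J(x)$ that agrees with the measurements modulo $2^{J+1}$. The answer is $F_x\bmod 2^{J+1}$ if restriction to the rows of $G$ is injective on $\cH_J(x)$.

The modules $\cH_J(x)$ do not depend on $G$, and there are at most $2^{SK}$ signals. By Lemma \ref{sample}, injectivity fails for some pair $(x,J)$ with probability at most
\[
2^{SK}\cdot K\cdot2^ke^{-3SK}\le2^{-k}.
\]

It remains to extract $x$ from $F_x\bmod2^K$. For a prefix $(a_1,\ldots,a_j)$, we have
\begin{equation}\label{prefix}
\prod_{i=1}^j\bigl(1+(-1)^{a_i}\tau_{e_i}\bigr)F_x=2^j\sum_b x_b\chi_b,
\end{equation}
where $b$ runs over the vectors with that prefix. A program for (\ref{prefix}) is obtained from the matrices in (\ref{stored}), so we can test whether it vanishes modulo $2^K$. It vanishes exactly when no element of the support has the prefix. Indeed, if $b$ is such an element, then further factors turn (\ref{prefix}) into $2^kx_b\chi_b\not\equiv0$. A search over prefixes thus finds the support with at most $2Sk$ tests. At full length, evaluation at $0$ gives $x_b\bmod2^{B+1}$, which determines $x_b$.
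\hfill\qed
\end{lemma}

\subsection{Analysis based on intersecting families}
We now show that a spread signal is regular with a constant $c$ and with $t=O(\log\log S)$. The operator $u$ in (\ref{regular}) may depend on $x$, and the proof avoids a union bound over $u$. We first record how to isolate one point.

\begin{lemma}\label{isolate}
If $P\subset V\setminus\{a\}$ and $|P|<2^s$, then there is $h\in R$ with $\hat h(a)=2^s$ and $\hat h=0$ on $P$.\\
(Proof) Let $h=\prod_{i=1}^s(1+\chi_a(z_i)\tau_{z_i})$ with independent uniform $z_i\in V$. Then $\hat h(a)=2^s$, and $\hat h(b)\ne0$ has probability $2^{-s}$ for each $b\ne a$. The union bound over $P$ is less than one.
\hfill\qed
\end{lemma}

\begin{lemma}\label{key}
Let $x$ be $(\theta,\kappa)$-spread on a set $T$ with $|T|\le S$, and let $r,\lambda$ satisfy (\ref{lambda}). For any integer $s\ge0$, the signal $x$ is $(2r,\,2s+\kappa+1)$-regular with probability at least
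\begin{equation}
1-S^2\lambda^{-2^s}.
\end{equation}
(Proof) Put $t\defeq2s+\kappa+1$. Fix $a\in T$ and an integer $\alpha\ge0$, and condition on a nonzero value of $x_a$. An {\em outcome} will mean a value of $x$ with positive conditional probability. Let
\begin{equation}\label{defJ}
J\defeq\nu(x_a)+2r\alpha+t .
\end{equation}
Call an outcome $x$ {\em bad} if some $u\in A_J(x)$ has $\nu(\hat u(a))=\alpha$, and call such a $u$ a {\em witness}. We will prove that
\begin{equation}\label{badprob}
\Pr[x\mbox{ is bad}]\le\lambda^{-2^s}.
\end{equation}

Fix an order on $T'\defeq T\setminus\{a\}$, and let $\delta_b$ be the parameter $\delta$ of $x_b$. For $u\in R$, define
\begin{equation}
n(u)\defeq\min_{b\in T'}\bigl(\delta_b+2\nu(\hat u(b))\bigr).
\end{equation}
If $n(u)$ is finite, let $\ld(u)$ be the last $b$ that attains the minimum. To each outcome we attach the set
\begin{equation}
P(x)\defeq\{\ld(u):u\in A_J(x),\ n(u)<J\}.
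\end{equation}

{\em Claim 1.} If two outcomes $x,x'$ agree at all positions before $b$, and $b\in P(x)\cap P(x')$, then $x_b\equiv x'_b\pmod{2^{\delta_b+1}}$.

Take $u\in A_J(x)$ and $u'\in A_J(x')$ with lead $b$ and $n(u),n(u')<J$. Put
\[
\bar n\defeq\frac{n(u)+n(u')}{2}=\delta_b+\nu(\hat u(b))+\nu(\hat u'(b))<J .
\]
The product $uu'$ belongs to both ideals, so (\ref{zero}) gives
\[
\sum_{b'\in T'}(x_{b'}-x'_{b'})\hat u(b')\hat u'(b')\equiv0\pmod{2^{\bar n+1}} .
\]
The terms before $b$ are zero. A term after $b$ has valuation at least $\delta_{b'}+\nu(\hat u(b'))+\nu(\hat u'(b'))$. This exceeds $\bar n$, because $b$ is the last minimizer for both $u$ and $u'$. Hence the term at $b$ is also divisible by $2^{\bar n+1}$, which proves the claim.

{\em Claim 2.} If $x^1,\ldots,x^r$ are bad outcomes, then the set $P\defeq\bigcap_jP(x^j)$ has at least $2^s$ elements.

Assume that $|P|<2^s$, and take $h$ from Lemma \ref{isolate}. Let $u_j$ be a witness for $x^j$, and put $u\defeq hu_1\cdots u_r$. This operator belongs to every $A_J(x^j)$. If $n(u)<J$, then $\ld(u)\in P$, which is impossible because $\hat u$ vanishes on $P$. Thus $n(u)\ge J$, and
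\[
\nu\bigl(x^1_b\hat u(b)^2\bigr)\ge\delta_b-\kappa+2\nu(\hat u(b))\ge J-\kappa
\]
for all $b\in T'$. On the other hand, (\ref{defJ}) gives
\[
\nu\bigl(x_a\hat u(a)^2\bigr)=\nu(x_a)+2s+2r\alpha=J-\kappa-1 .
\]
The sum $\sum_{b\in T}x^1_b\hat u(b)^2$ therefore has valuation less than $J$. This contradicts (\ref{zero}) for $u^2\in A_J(x^1)$, and the claim follows.

We now combine the two claims. By Claim 1, there is a residue $\pi_b$ modulo $2^{\delta_b+1}$, depending only on the entries before $b$, such that $b\in P(x)$ implies $x_b\equiv\pi_b$. If no outcome with those earlier entries has $b\in P(x)$, we choose $\pi_b$ arbitrarily. Hence
\[
P(x)\subset Q(x)\defeq\{b\in T':x_b\equiv\pi_b\ (\mathrm{mod}\ 2^{\delta_b+1})\}.
\]
Given the earlier entries, $b$ belongs to $Q(x)$ with probability at most $\theta$. By coupling one position at a time, $Q(x)$ is contained in a random set with law $\mu_\theta$.

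Let $\cF$ consist of the subsets of $T'$ that contain $P(x)$ for some bad $x$. It is closed under taking supersets, and it is $r$-wise $2^s$-intersecting by Claim 2. Lemma \ref{frankl} gives
\[
\Pr[x\mbox{ is bad}]\le\Pr[Q(x)\in\cF]\le\mu_\theta(\cF)\le\lambda^{-2^s},
\]
which is (\ref{badprob}).

Only $\alpha<S$ can occur. To see this, apply Lemma \ref{isolate} to $T'$ with exponent $\lceil\log S\rceil$, and multiply a witness by the resulting $h$. Then (\ref{zero}) gives $\nu(x_a)+\alpha+\lceil\log S\rceil\ge J$, and so $\alpha<\lceil\log S\rceil\le S$.

Finally, the ideals $A_J(x)$ decrease with $J$. A violation of (\ref{regular}) therefore makes $x$ bad for some pair $(a,\alpha)$ with $x_a\ne0$. We average (\ref{badprob}) over $x_a$ and sum over at most $S^2$ pairs.
\hfill\qed
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let $0<\eta\le1/2$, $t=2\lceil\log\log(S/\eta)\rceil+6$, and
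\begin{equation}\label{mainrows}
p=3S(S+1)^6(k+1)^{t+6}(k+B+1).
\end{equation}
There is a deterministic decoder with running time $p^{O(1)}$ for which a random $G$ has the following property with probability at least $1-2^{-k}$. For every $T\subset V$ with $|T|\le S$ and all nonzero integers $w_a$ $(a\in T)$ with $|w_a|<2^B$, the signal $x_a=\pm w_a$ with independent fair signs is recovered exactly with probability at least $1-\eta$.

The same holds for every $(1/2,1)$-spread signal on $T$ with $\|x\|_\infty<2^B$. For $(\theta,\kappa)$-spread signals, it holds with
\begin{equation}
p=(S+1)^{O(1)}(k+B)(k+1)^{2\log\log(S/\eta)+O(1)},
\end{equation}
where the constants depend only on $\theta$ and $\kappa$.\\
(Proof) Use Lemma \ref{key} with $r=3$, $\lambda=3/2$, $\kappa=1$ and $s=\lceil\log\log(S/\eta)\rceil+2$. Since $2^s\ge4\log(S/\eta)$ and $\lambda>\sqrt2$, the signal fails to be $(6,t)$-regular with probability at most $S^2(\eta/S)^2\le\eta$. Lemma \ref{decoder} recovers all regular signals with a single matrix. In the general case, fix $r$ and $\lambda$ satisfying (\ref{lambda}), and take $s=\log\log(S/\eta)+O(1)$.
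\hfill\qed
\end{theorem}

The support and the magnitudes may be chosen after $G$ is known. The exponent of $k$ decreases if several sign patterns are observed, as happens when a fixed set of users sends several bipolar symbols.

\begin{corollary}\label{snap}
Assume that $L$ signals share $T$ and $w$, have independent fair signs, and are measured with the same $G$. If $s\ge0$ is an integer with $L2^s\ge4\log(S/\eta)$, then the conclusion of Theorem \ref{main} holds for their joint recovery with $t=2s+2$ and with (\ref{mainrows}) multiplied by $L$. In particular, for $L=\lceil4\log(S/\eta)\rceil$, the time is polynomial in $S$, $B$, $\log m$ and $\log(1/\eta)$.\\
(Proof) Replace $A_J(x)$ by the intersection of the $L$ ideals. Carry out Step 1 for the vector of the $L$ transforms, whose shifts again lie in a module with $S$ generators. Carry out Step 3 for each component. The union bound in Lemma \ref{decoder} now runs over at most $2^{SKL}$ tuples.

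The valuation $\nu(x_a)$ is the same in all $L$ signals. A violation of (\ref{regular}) for the intersection thus makes all of them bad for the same pair $(a,\alpha)$. By (\ref{badprob}) and independence, this has probability at most $S^2(3/2)^{-L2^s}\le\eta$.
\hfill\qed
\end{corollary}

\subsection{Optimality of the exponent}
A {\em $d$-junta} is a function $f:\F_2^n\to\{\pm1\}$ that depends on at most $d$ coordinates. To our knowledge, all published algorithms for learning it from uniform examples take time $n^{\Omega(d)}$ \cite{MOS} \cite{Valiant}. The next theorem hides a worst-case junta in a signal with random signs.

\begin{theorem}\label{converse}
Assume that a decoder uses at most $\varphi(S,B)k^{e(S)}$ rows and time, and recovers the signal $x_a=\pm w_a$ for every $T,w$ as in Theorem \ref{main} with probability at least $0.9$ over $G$ and the signs. Then $d$-juntas can be learned exactly, with probability at least $2/3$, in time
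\begin{equation}
\psi(d)\,n^{e(S_d)+O(1)},\qquad S_d\defeq2^{2^d+d+5},
\end{equation}
for some function $\psi$. In particular, $e(S)=o(\log\log S)$ would give time $\psi(d)n^{o(d)}$.\\
(Proof) Write $f(z)=f_0(z|_I)$, where $I$ is an ordered list of $d$ distinct coordinates. We try all $2^{2^d}$ functions $f_0$. Consider the correct one, and write $2^df_0=\sum_bW_b\chi_b$. The $W_b$ are integers of magnitude at most $2^d$, and $D\le2^d$ of them are nonzero.

Let $M\defeq2^{2^d+5}$ and $k\defeq M(n+1)$. Divide the variables into $M$ blocks $(\sigma_j,z^j)\in\F_2\times\F_2^n$, and consider
\begin{equation}\label{blocks}
F=\sum_{j=1}^M(-1)^{\sigma_j}\sum_{b:W_b\ne0}\epsilon_{j,b}W_b\,\chi_b(z^j|_{I_j}),
\end{equation}
where the lists $I_j$ are independent and uniform. The factors $(-1)^{\sigma_j}$ make all characters in (\ref{blocks}) distinct, and their number is at most $S_d$. If the signs $\epsilon_{j,b}$ are independent and fair, the decoder with $B=d+1$ succeeds with probability at least $0.9$.

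Now choose a uniform block $j^*$ and set all its signs to $+1$. The likelihood ratio of the new sign distribution to the fair one is $2^DX/M$, where $X$ counts the blocks with all signs positive. Under the fair distribution, $X$ is binomial with parameters $M$ and $2^{-D}$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\frac12\sqrt{2^D/M}<0.1$. The decoder still succeeds with probability at least $0.8$.

We can simulate the new distribution. For block $j^*$, we use the examples of $f$ after one uniformly random permutation of the coordinates, which makes $I_{j^*}$ uniform. We generate the $\sigma_j$ and all other blocks ourselves. Block $j^*$ of the recovered signal is the expansion of $2^df$, up to the known permutation.

For each guess of $f_0$, we stop the decoder at its time bound and keep the resulting candidate if it is a $d$-junta. Distinct $d$-juntas differ on at least a $2^{-2d}$ fraction of the inputs. Hence $O(2^{3d})$ fresh examples eliminate all wrong candidates with probability at least $0.9$. The last assertion follows from $\log\log S_d=d+O(1)$.
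\hfill\qed
\end{theorem}

\section{Concluding remarks}

The generator matrix of a random linear code has been shown to serve the receiver as well as the sensor. For signals with random signs, Theorems \ref{main} and \ref{converse} determine the exponent of $\log m$ in the decoding time to be $\Theta(\log\log S)$. The upper bound is unconditional, and the lower bound assumes the hardness of juntas. The random signs can also be supplied by the sensor. Multiplying the columns by $S$-wise independent signs adds $O(S\log m)$ bits to the representation and makes Theorem \ref{main} apply to each fixed integer signal.

The result has two limitations. First, the number of rows in (\ref{mainrows}) is much larger than the RIP requires, and we do not know whether its dependence on $S$ can be made nearly linear. Second, the decoder needs the exact integers $F_x(g_i)$. Rounding removes errors smaller than $1/(2\sqrt p)$ in the entries of $\Phi(G)x$. For amplitudes $\pm1$ and Gaussian noise, a signal-to-noise ratio of order $S\log p$ per measurement is therefore enough. We prove no guarantee for larger noise or for approximately sparse signals.

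\section*{Appendix}

\subsection*{Proof of Lemma \ref{frankl}}
Let the ground set be $[1,n]$. Shifting preserves the number of members of each size and the $r$-wise $\ell$-intersecting property \cite{Frankl}. We may therefore assume that $\cF$ is closed under replacing an element of a member by a smaller element outside that member.

Let $A\in\cF$. We claim that $|[1,\ell+rj]\setminus A|\le j$ for some $j\ge0$. Otherwise, for every $j$, the $(j+1)$-th positive integer outside $A$ is at most $\ell+rj$. For $i\in[0,r-1]$, let $A_i$ consist of the first $|A|$ positive integers that are not of the form $\ell+i+rj$ with $j\ge0$. Each $A_i$ is obtained from $A$ by moving elements to the left, so $A_i\in\cF$. But $\bigcap_iA_i\subset[1,\ell-1]$, a contradiction.

Define $X_l\defeq|A\cap[1,l]|-(r-1)|[1,l]\setminus A|$. The claim gives $X_{\ell+rj}\ge\ell$. Since $X_l$ decreases for $l\ge n$, we have $\max_{l\le n}X_l\ge\ell$ for every $A\in\cF$. When $A$ has law $\mu_\theta$, condition (\ref{lambda}) makes $\lambda^{X_l}$ a nonnegative supermartingale starting at one. It reaches $\lambda^\ell$ with probability at most $\lambda^{-\ell}$.

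\subsection*{Proof of Lemma \ref{relations}}
Placing the programs in diagonal blocks gives
\[
(f_1(y),\ldots,f_j(y))^T=WD_k(y_k)\cdots D_1(y_1)v .
\]
Let $U_0$ be the span of $v$, and let $U_i\defeq D_i(0)U_{i-1}+D_i(1)U_{i-1}$. After each step, we reduce the number of generators to at most the total width. The module $WU_k$ is the span of all vectors $(f_1(y),\ldots,f_j(y))^T$. Its annihilator is the required module of relations and is found by solving a linear system.

\end{document}
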